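# The Price of Asymmetry: Sharp Limits on Targeting with Asymmetric Peer Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** With symmetric peer effects, a centrality ranking tells a planner whom to treat. This paper asks what fraction of the optimal gain can be secured when individuals conform differently to higher- and lower-performing friends. If a share $\delta$ of the population can be treated, a ranking computed from observed outcomes secures a fraction of order $\delta^\gamma$ on every network. The exponent $\gamma\in(0,1)$ is determined by the two peer effects. When treatment pushes in the direction of stronger conformity, the forward greedy algorithm also attains this exponent, and improving on it is NP-hard. When treatment pushes the other way, divisible treatment is allocated optimally by a linear program, while indivisible treatment still admits no constant-factor guarantee unless P = NP. We also find the exact worst-case exponent of a planner who uses the symmetric model.

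## 1 Introduction

A planner who can treat only a few members of a network wants those whose behavior spreads furthest (Ballester et al., 2006; Galeotti et al., 2020). In the linear-in-means model, treatment effects add up, so it is enough to rank individuals by centrality.

Houndetoungan and Lambotte (2026), henceforth HL, give a friend's pull a coefficient $\beta^l$ if the friend performs below the individual and $\beta^h$ if above. Treatment then changes who is above whom, and with it the channels through which treatment spreads. HL find that allocations based on the symmetric model can forfeit most spillovers. They propose forward and backward greedy algorithms, whose regret they leave unquantified. Behind this lies a question that concerns no particular algorithm: once peer effects are asymmetric, what fraction of the optimal gain can a planner secure in polynomial time?

The answer depends on the direction of the intervention. We call it *aligned* if it moves outcomes toward the friends who pull harder, as when effort is subsidized and $\beta^h>\beta^l$. Otherwise it is *opposed*. Table 1 gives the results for $n$ individuals, of whom a share $\delta$ can be treated.

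**Table 1: Worst-case fraction of the optimal gain attainable in polynomial time**

| Intervention | Divisible treatment | Indivisible treatment |
|---|---|---|
| Aligned | $\delta^{\gamma+o(1)}$ | $\delta^{\gamma+o(1)}$ |
| Opposed | $1$ | at least order $\delta^{\gamma}$; no guarantee of $n^{-\gamma_0}$ |

*Notes: Impossibility statements assume P ≠ NP, and $o(1)$ refers to $\delta\to0$. The exponents $\gamma$ and $\gamma_0$ are positive whenever the two peer effects are positive and unequal.*

The results rest on one inequality. Consider the largest and smallest responses to a given treatment, over all initial productivities. On every network, the smallest is at least a constant times a fixed power of the largest. The best such power is found by examining a single individual. When that individual violates the inequality for a smaller power, copies of her can be assembled into a network that amplifies the violation. This is why the guarantee and the hardness result have the same exponent.

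This paper contributes to the literature on targeting in networks. Demange (2017) studies how concave or convex responses shape optimal interventions, and Chadha (2026) studies targeting under a misspecified social norm. Greedy guarantees are known for submodular diffusion (Kempe et al., 2003), linear opinion dynamics (Gionis et al., 2013), and sequential binary games (Kitagawa and Wang, 2026). Closest to our negative results, Li et al. (2017) and Schoenebeck and Tao (2017) show that a slight local failure of submodularity makes binary cascades polynomially hard to approximate. We borrow their strategy of amplifying a local gap. What is new here is the exact exponent, with a matching algorithm, for every pair of positive peer effects.

Our inequality is also related to controlled random walks. Azar et al. (1996) and Georgakopoulos et al. (2022) show that a controller can raise small probabilities to a power below one. We give the sharp limit on such boosts for the walk implicit in HL's game. Reducing a global inequality to a local one and testing it on products follows the method of hypercontractivity (Bonami, 1970).

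Section 2 sets out the model and the inequality. Section 3 derives the guarantees, and Section 4 their limits. Section 5 evaluates the exponents at HL's estimates, and Section 6 concludes. All proofs are in the Appendix.

## 2 Microfoundations

### 2.1 Equilibrium

The network $G=[g_{ij}]$ is nonnegative with zero diagonal. Each row sums to one, or to zero for an isolated individual. The network is *unweighted* if each individual weights her friends equally. Given productivities $\alpha\in\mathbb R^n$, the first-order conditions of HL's game are $T(y)=\alpha$, where

$$T(y)_i=y_i+\sum_j g_{ij}\,\phi(y_i-y_j),\qquad \phi(t)=\beta^l t^+-\beta^h(-t)^+ \tag{1}$$

and $t^+=\max(t,0)$. For $\beta^l,\beta^h>-1/2$, this system has a unique solution, the Nash equilibrium (HL, Proposition 1). We denote it by $Y(\alpha)$.

**Assumption 1.** The coefficients $a=\min(\beta^l,\beta^h)$ and $b=\max(\beta^l,\beta^h)$ satisfy $0<a<b$.

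We maintain this assumption throughout. The planner knows $G$, $\alpha$ and both coefficients. In statements about computation, the coefficients are fixed rational numbers.

Three equilibrium maps appear below. We write $U$ for the map with $(\beta^h,\beta^l)=(b,a)$ and $L$ for the map with $(\beta^h,\beta^l)=(a,b)$. We write $P$ for the symmetric map with both coefficients equal to some $\beta\in[a,b]$.

### 2.2 Treatment Assignment

The planner has an integer budget $1\le\kappa\le n$, and $\delta=\kappa/n$. An *allocation* is a vector $x\in[0,1]^n$ with $\sum_i x_i\le\kappa$. It is *indivisible* if $x\in\{0,1\}^n$. Its gain is

$$F(x)=\mathbf 1^\top\big[Y(\alpha+x)-Y(\alpha)\big].$$

Let $F^*$ be the maximal gain. Let $F^\circ\le F^*$ be the maximum over indivisible allocations, which is HL's oracle. Per capita gains are $v(x)=F(x)/n$ and $v^*=F^*/n$.

Since $Y$ is positively homogeneous, the unit dose is a normalization. Lowering outcomes is equivalent to raising them after changing signs and exchanging $\beta^l$ and $\beta^h$. The aligned case is therefore $Y=U$, and the opposed case is $Y=L$.

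Lemma A.1 shows that $U$ is convex, that $L$ is concave, and that in both cases

$$L(x)\le Y(\alpha+x)-Y(\alpha)\le U(x). \tag{2}$$

Vector inequalities and powers are taken componentwise. The two bounds are attained at $\alpha=0$ and $\alpha=-x$, in an order that depends on the case. In the aligned case, convexity gives $F^*=F^\circ$.

### 2.3 A Power Law for Spillovers

Let $(Y,\tilde Y)$ be one of the pairs $(U,L)$, $(U,P)$ and $(P,L)$. Denote their coefficients $(\beta^h,\beta^l)$ by $(h,l)$ and $(\tilde h,\tilde l)$. Define $\gamma(Y,\tilde Y)$ as the smallest $\gamma\in(0,1)$ for which some $u>0$ satisfies

$$\gamma\,\tilde q\left(\frac{uq}{\tilde q}\right)^{1/\gamma}+(1-\gamma)(1+\tilde q)\le u(1+q)\quad\text{for both }(q,\tilde q)=(h,\tilde h)\text{ and }(q,\tilde q)=(l,\tilde l). \tag{3}$$

The left side is decreasing in $\gamma$ and convex in $u$, so the exponent is easy to compute by bisection.

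**Proposition 1.** *The exponent $\gamma(Y,\tilde Y)$ is well defined. Let $u$ satisfy (3) at this exponent, and set $p=1/(1-\gamma(Y,\tilde Y))$ and $K=pu$. Then $K\ge1$ and, on every network,*

$$Y(x)^p\le K\,\tilde Y(x)\qquad\text{for all }x\in[0,1]^n. \tag{4}$$

*With a smaller power than $p$, no constant makes (4) hold on all networks.*

Appendix A.2 contains the proof. In the rest of the main text, $\gamma$, $p$ and $K$ refer to the pair $(U,L)$.

The exponent $\gamma$ measures asymmetry on a scale from zero to one. It tends to zero as $b\downarrow a$, because $u=1$ satisfies (3) strictly when $a=b$. It tends to one as $a\downarrow0$ with $b$ fixed. Indeed, for a fixed $\gamma<1$, one inequality in (3) forces $u\ge1-\gamma$, and the other then fails for small $a$.

## 3 Targeting Guarantees

### 3.1 Status Quo Ranking and the Forward Algorithm

For link coefficients $W=[w_{ij}]\in[a,b]^{n\times n}$, let $P_W$ be the inverse of the linear map

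$$T_W(y)_i=y_i+\sum_j g_{ij}w_{ij}(y_i-y_j).$$

The *status quo ranking* reads $W$ from pre-treatment outcomes: $w_{ij}=\beta^l$ if $y_j\le y_i$, and $w_{ij}=\beta^h$ otherwise. It treats the $\kappa$ individuals with the largest entries of $P_W^\top\mathbf 1$, which requires solving one linear system. HL's *forward algorithm* instead adds, $\kappa$ times in succession, the individual who raises the gain most.

**Proposition 2.** *(i) In both cases, the status quo ranking yields an allocation $x$ with*

$$v(x)\ge\frac{(v^*)^p}{K}\qquad\text{and}\qquad F(x)\ge K^{\gamma-1}\left(\frac{\delta}{1+b}\right)^{\gamma}F^*.$$

*(ii) In the aligned case, the forward algorithm satisfies the same inequalities with $v^*$ and $F^*$ halved.*

Appendix A.3 contains the proof. The guarantee depends on the treated share, but not on the size of the network, its degrees, or the productivities.

### 3.2 Loss of the Symmetric Model

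A planner who uses the symmetric model treats the $\kappa$ individuals with the largest entries of $P^\top\mathbf 1$, breaking ties without reference to $\alpha$. Call this allocation $x^\beta$, and define

$$\gamma_\beta=1-\big(1-\gamma(U,P)\big)\big(1-\gamma(P,L)\big).$$

**Proposition 3.** *In both cases, $F(x^\beta)\ge c\,\delta^{\gamma_\beta}F^*$ for a constant $c>0$ that depends only on $(a,b,\beta)$. Conversely, in either case and for each $\gamma'<\gamma_\beta$, there are arbitrarily large unweighted instances with $\kappa=1$ on which $F(x^\beta)\le\delta^{\gamma'}F^\circ$.*

Appendix A.5 contains the proof. The symmetric model errs twice: it underrates the best candidates and overrates the ones it selects. Composing (4) for $(U,P)$ and $(P,L)$, and using the last claim of Proposition 1, shows that $\gamma_\beta\ge\gamma$.

## 4 Limits to Computation

### 4.1 Aligned Interventions

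The status quo ranking ignores every change in peer status that treatment causes. Nevertheless, no efficient method has a better exponent.

**Proposition 4.** *Consider the aligned case and fix $\gamma'<\gamma$. Unless P = NP, the following hold.*

*(i) For every sufficiently small rational $\delta$, no polynomial-time algorithm guarantees $F(x)\ge\delta^{\gamma'}F^*$ on instances with $\kappa=\lfloor\delta n\rfloor$.*

*(ii) No polynomial-time algorithm guarantees $F(x)\ge n^{-\gamma'}F^*$.*

*Both statements hold for divisible and indivisible treatment, even on unweighted acyclic networks.*

Appendix A.6 contains the proof. It builds a network that transmits a signal weakly below a threshold and strongly above it. Deciding whether the budget suffices to cross the threshold is NP-hard. The main difficulty is to prevent the planner from treating the transmitting individuals directly, without enlarging the population so much that the exponent is lost.

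### 4.2 Opposed Interventions

**Proposition 5.** *Consider the opposed case.*

*(i) An optimal divisible allocation solves the linear program*

$$\max_{x,z,t}\ \sum_i z_i\quad\text{subject to}\quad z_i+\sum_jg_{ij}t_{ij}\le\alpha_i+x_i,\quad t_{ij}\ge a(z_i-z_j),\quad t_{ij}\ge b(z_i-z_j),$$

*where $x$ ranges over allocations. Its value is $\mathbf 1^\top L(\alpha)+F^*$. This also holds when $a=0$.*

*(ii) There is $\gamma_0>0$, depending only on $(a,b)$, such that, unless P = NP, no polynomial-time algorithm finds an indivisible $x$ with $F(x)\ge n^{-\gamma_0}F^\circ$ on all unweighted acyclic networks.*

Appendix A.7 contains the proof. Part (i) adapts the linear programming formulation of dynamic programming (d'Epenoux, 1963). It makes $F^*-F(x)$ a computable upper bound on the regret of any indivisible allocation, including those of HL's two algorithms. Part (ii) shows that indivisibility alone makes the opposed problem hard.

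## 5 Empirical Illustration

Table 2 evaluates the exponents at HL's point estimates for the two outcomes that satisfy Assumption 1.

**Table 2: Exponents at the Add Health estimates**

| Outcome | $\beta^l$ | $\beta^h$ | $\beta$ | $\gamma$ | $\gamma_\beta$ |
|---|---|---|---|---|---|
| Smoking | 1.219 | 3.448 | 2.839 | 0.66 | 0.70 |
| Drinking | 0.842 | 1.206 | 0.897 | 0.25 | 0.26 |

*Notes: Estimates are from HL's Table 2. The exponents are rounded numerical solutions of (3).*

The exponents $\gamma$ and $\gamma_\beta$ are close. For aligned interventions at these values, most of the symmetric model's worst-case exponent is therefore unavoidable for any efficient planner.

HL's four interventions are all opposed, however. They reduce behaviors for which $\beta^h>\beta^l$, or raise optimism, for which $\beta^l>\beta^h$. If the dose can be divided, the linear program removes the entire loss. For fighting and optimism, the smaller estimate is negative but statistically insignificant, and the program applies once it is set to zero.

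## 6 Conclusion

Any gap between two positive peer effects turns an exactly solvable targeting problem into one with a polynomial worst-case loss. The only exception is a divisible, opposed intervention. For aligned interventions the exponent of the loss is $\gamma$, and two simple rules attain it.

Some questions remain open. For indivisible, opposed interventions, we do not determine the exact exponent. We prove no a priori guarantee for the backward algorithm, or for the forward algorithm in the opposed case. Our hard instances are directed and have large degrees, so better guarantees may hold on restricted classes of networks. Negative peer effects are not covered.

## Appendix A: Proofs

The constants $c,C>0$ may change from line to line. They depend only on $a$, $b$, $\beta$ and on exponents and tolerances fixed in advance. A bar denotes an average over individuals. We write $\mathbf 1_S$ for the indicator of a set $S$ and $\mathbf e_i$ for a unit vector.

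### A.1 Properties of the Equilibrium

**Lemma A.1.** *Let $Y\in\{U,L,P\}$, with first-order map $T$.*

*(i) If $T(y)\le T(z)$, then $y\le z$. The same holds for $T_W$. Consequently, $Y$ is monotone and positively homogeneous, and $Y(\alpha+t\mathbf 1)=Y(\alpha)+t\mathbf 1$.*

*(ii) For every $W$, $L(\alpha)\le P_W\alpha\le U(\alpha)$. Each bound is an equality when $W$ is read from the corresponding equilibrium. Hence $U$ is convex and subadditive, $L(\alpha)=-U(-\alpha)$ is concave, and (2) holds.*

*(iii) For $x\ge0$, $L(x)\ge x/(1+b)$ and*

$$Y(\alpha+x)\le x+Y(\alpha+bGx). \tag{A.1}$$

*Proof.* (i) Suppose that $y_i-z_i$ is maximal and positive at $i$. Then $y_i-y_j\ge z_i-z_j$ for every $j$, so $T(y)_i>T(z)_i$, a contradiction. The same argument applies to $T_W$, which is therefore invertible with $P_W\ge0$. The other claims follow from (1) and uniqueness.

(ii) For $U$ we have $\phi(t)=\min(at,bt)$, and for $L$ we have $\phi(t)=\max(at,bt)$. Thus $T_U\le T_W\le T_L$, and (i) gives the bounds. When $W$ is read from $y$, we have $T_W(y)=T(y)$, which gives equality. So $U$ is a maximum of linear maps and $L$ is the corresponding minimum.

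For $Y=U$, subadditivity gives the upper bound in (2). Reading $W$ from $U(\alpha)$ gives

$$U(\alpha+x)-U(\alpha)\ge P_Wx\ge L(x).$$

The case $Y=L$ follows by changing signs.

(iii) Since $L(x)\ge0$, Equation (1) gives $x_i\le(1+b)L(x)_i$. Next let $\hat y=Y(\alpha+bGx)$. The function $\phi$ is nondecreasing and $b$-Lipschitz, so

$$\phi(\hat y_i-\hat y_j+x_i-x_j)\ge\phi(\hat y_i-\hat y_j)-bx_j.$$

Hence $T(x+\hat y)\ge x+T(\hat y)-bGx=\alpha+x$, and (i) applies. ∎

### A.2 Proof of Proposition 1

In this subsection and in A.4, $(Y,\tilde Y)$ is any of the three pairs. Put $\Phi(s)=h(s-1)^+-l(1-s)^+$, and define $\tilde\Phi$ likewise from $(\tilde h,\tilde l)$.

**Lemma A.2.** *Let $p>1$, $\gamma=1-1/p$ and $u>0$. Then (3) is equivalent to*

$$\tilde\Phi(s^p)-1\ge pu\,\big[\Phi(s)-1\big]\qquad\text{for all }s\ge0. \tag{A.2}$$

*Proof.* We have $h\ge l$ and $\tilde h\le\tilde l$. Therefore $\tilde\Phi(s^p)-pu\Phi(s)$ is the minimum, over the two pairs $(q,\tilde q)$, of $\tilde q(s^p-1)-puq(s-1)$. Each of these convex functions is minimized at $s^{p-1}=uq/\tilde q$. Thus (A.2) holds if and only if, for both pairs,

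$$(p-1)\,\tilde q\,(uq/\tilde q)^{1/\gamma}+1+\tilde q\le pu(1+q).$$

Dividing by $p$ gives (3). ∎

**Step 1: The exponent is well defined.** At $\gamma=1$, (3) holds strictly, so some $\gamma<1$ is feasible. For $\gamma$ bounded away from one, (3) confines $u$ to a compact subset of $(0,\infty)$.

Suppose that feasible exponents tend to zero. Any limit point $u$ then satisfies $(1+\tilde l)/(1+l)\le u\le\tilde h/h$. Since $\tilde l\ge l$ and $\tilde h\le h$, the two models would coincide, contrary to $a<b$. The infimum is thus positive, and it is attained by compactness.

**Step 2: The inequality.** Taking $s=1$ in (A.2) gives $K\ge1$. Let $z=Y(x)\in[0,1]^n$, and let $\tilde T$ be the first-order map of $\tilde Y$. If $i$ has friends and $z_i>0$, put $s_j=z_j/z_i$. By (A.2),

$$\tilde T(z^p)_i=z_i^p\sum_jg_{ij}\big[1-\tilde\Phi(s_j^p)\big]\le Kz_i^p\sum_jg_{ij}\big[1-\Phi(s_j)\big]=Kz_i^{p-1}x_i\le Kx_i.$$

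If $z_i=0$, then $\tilde T(z^p)_i\le0$. If $i$ is isolated, then $\tilde T(z^p)_i=x_i^p\le Kx_i$. Lemma A.1(i) now gives (4).

**Step 3: Sharpness.** An *amplifier* is a finite acyclic network with rational weights, an isolated input node and an output node. All nodes other than the input have zero productivity. Its *slopes* $\theta_+$ and $\theta_-$ are the output's outcomes under $Y$ and $\tilde Y$ when the input equals one. The next lemma implies the last claim of the proposition.

**Lemma A.3.** *Let $0<\gamma'<\gamma(Y,\tilde Y)$ and $p'=1/(1-\gamma')$. For every $\tau>0$ there is an amplifier with $0<\theta_-\le\tau\theta_+^{p'}$.*

*Proof.* We first claim that the convex hull of the points $(\Phi(s)-1,\tilde\Phi(s^{p'})-1)$, $s\ge0$, meets the open quadrant $(0,\infty)\times(-\infty,0)$. Otherwise, a separating line gives $\lambda_1,\lambda_2\ge0$, not both zero, with

$$\lambda_2\big[\tilde\Phi(s^{p'})-1\big]\ge\lambda_1\big[\Phi(s)-1\big]\qquad\text{for all }s\ge0.$$

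Large $s$ excludes $\lambda_2=0$, and $s=1$ gives $\lambda_1\ge\lambda_2$. By Lemma A.2, $\gamma'$ would satisfy (3), a contradiction.

After a small perturbation, we obtain $s_1,\dots,s_d>0$ and positive rational weights $g_1,\dots,g_d$, summing to one, such that

$$\sum_jg_j\Phi(s_j)>1>\sum_jg_j\tilde\Phi(s_j^{p'}).$$

Consider an individual with zero productivity and $d$ friends with these weights. Under $Y$, friends' outcomes $(s_j)$ give her an outcome $\mu>1$. Under $\tilde Y$, friends' outcomes $(s_j^{p'})$ give her an outcome $\tilde\mu<1$.

Form a complete $d$-ary tree of depth $r$ in which every internal node is such an individual. Give the isolated leaf $(j_1,\dots,j_r)$ the value $\xi=s_{j_1}\cdots s_{j_r}$. By homogeneity, the root's outcome is $\mu^r$ under $Y$ with leaf productivities $\xi$. It is $\tilde\mu^r$ under $\tilde Y$ with leaf productivities $\xi^{p'}$.

The leaves take at most $(r+1)^d$ distinct values. Since $Y$ is subadditive, some level set $A$, with value $\xi_A$, satisfies

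$$\xi_A\,Y(\mathbf 1_A)_{\rm root}\ge\mu^r(r+1)^{-d}\ge1$$

for large $r$. Monotonicity gives $\xi_A^{p'}\,\tilde Y(\mathbf 1_A)_{\rm root}\le\tilde\mu^r$.

Merge $A$ into one input node and take the root as output. Then $\theta_-\le\tilde\mu^r\theta_+^{p'}$, and $\theta_->0$ because all coefficients are positive. Finally, take $r$ large. ∎

### A.3 Proof of Proposition 2

Averaging (4) and applying Jensen's inequality gives

$$\overline{U(x)}^{\,p}\le K\,\overline{L(x)}. \tag{A.3}$$

(i) Let $x^*$ be optimal. Let $W$ be read from the status quo, and let $x$ be the ranking's allocation, which maximizes $\overline{P_Wx}$.

In the aligned case, Lemma A.1(ii) and (A.3) give

$$v(x)\ge\overline{P_Wx}\ge\overline{P_Wx^*}\ge\overline{L(x^*)}\ge\overline{U(x^*)}^{\,p}/K\ge(v^*)^p/K.$$

In the opposed case, $L(\alpha+x^*)-L(\alpha)\le P_Wx^*$. Thus $v^*\le\overline{P_Wx}\le\overline{U(x)}$, and

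$$v(x)\ge\overline{L(x)}\ge\overline{U(x)}^{\,p}/K\ge(v^*)^p/K.$$

In both cases $v^*\le(Kv(x))^{1-\gamma}$, so $v(x)/v^*\ge K^{\gamma-1}v(x)^\gamma$. Lemma A.1(iii) gives $v(x)\ge\delta/(1+b)$, and the second inequality follows.

(ii) Identify sets with their indicators. Let $S_k$ be the set chosen after $k$ steps, let $S^*$ be an optimal set, and put $R=S^*\setminus S_k$. Read $W$ from the equilibrium in which $S_k$ is treated.

Adding $j\notin S_k$ raises $v$ by at least $\overline{P_W\mathbf e_j}$. Since $|R|\le\kappa$,

$$\kappa\,[v(S_{k+1})-v(S_k)]\ge\overline{P_W\mathbf 1_R}\ge\overline{L(\mathbf 1_R)}\ge\overline{U(\mathbf 1_R)}^{\,p}/K.$$

By (2) and monotonicity,

$$\overline{U(\mathbf 1_R)}\ge v(S_k\cup R)-v(S_k)\ge v^*-v(S_\kappa).$$

Summing over $k$ yields $Kv(S_\kappa)\ge(v^*-v(S_\kappa))^p$. As $v(S_\kappa)\le1\le K$, it follows that $v^*\le2(Kv(S_\kappa))^{1/p}$. We conclude as in (i). ∎

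### A.4 Cascades of Amplifiers

Fix $0<\gamma'<\gamma(Y,\tilde Y)$ and $\varepsilon>0$. Apply Lemma A.3 with small $\tau$, and set $M=\lceil2/\theta_-\rceil$. We have $\theta_-\le\tau$ and $\theta_+/\theta_-\ge\tau^{\gamma'-1}\theta_-^{-\gamma'}$. We can therefore ensure that

$$2\le M\theta_-\le3\le M^\varepsilon,\qquad\theta_+/\theta_-\ge M^{\gamma'}. \tag{A.4}$$

Let $D$ be a common denominator of the amplifier's weights, and let $N$ be a multiple of $D$. A *cascade* of depth $k$ is built as follows.

- Stage 0 is a block of $N$ individuals, whose friends lie outside the cascade.
- Stage $j=1,\dots,k$ has one block of $NM^j$ individuals, with zero productivity, for each non-input node of the amplifier. Its input block is the output block of stage $j-1$, or stage 0 if $j=1$.
- For each amplifier link of weight $g$, every member of the first block names $gNM^{j-1}$ members of the second.

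The cascade is unweighted and acyclic, and has at most $CNM^k$ members. Each non-isolated member of stage $j\ge1$ has $NM^{j-1}$ friends.

If the input block of an untreated stage has a common outcome $\sigma$, that stage reproduces the amplifier. All its outcomes lie between $0$ and $\sigma$. For $\sigma\ge0$, its output is $\theta_+\sigma$ under $Y$ and $\theta_-\sigma$ under $\tilde Y$. For the pair $(U,L)$ and $\sigma\le0$, its output under $U$ is $\theta_-\sigma$, because $U(-\alpha)=-L(\alpha)$.

The next lemma, together with (A.1), limits what direct treatment of the cascade can achieve.

**Lemma A.4.** *Let $x$ be an allocation and $\eta=2b\kappa/(N\theta_-)$. Let $\hat y$ be the equilibrium at $\alpha+bGx$, where $\alpha$ vanishes on stages $1,\dots,k$, and suppose $\hat y\le\sigma$ on stage 0. Assume either that*

*(i) the model is $\tilde Y$ and $\sigma\ge0$, or that*

*(ii) the pair is $(U,L)$, the model is $U$, and $\sigma\le-\eta$.*

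*Then the sum of $\hat y$ over stages $1,\dots,k$ is at most $CN(\sigma^++\eta)(M\theta_-)^k$.*

*Proof.* On stage $j$, the entries of $bGx$ are at most $\eta_j=b\kappa/(NM^{j-1})$. By (A.4), $\eta_j\le\eta\,2^{-j}\theta_-^j$.

Define $\sigma_0=\sigma$ and $\sigma_j=\theta_-\sigma_{j-1}+\eta_j$. Then $\sigma_j\le\theta_-^j(\sigma+\eta)$. All $\sigma_j$ are nonnegative in case (i) and nonpositive in case (ii).

Suppose $\hat y\le\sigma_{j-1}$ on the input block of stage $j$. Raise that input to $\sigma_{j-1}+\eta_j$, and raise all productivities in stage $j$ to $\eta_j$. This can only increase outcomes in the stage. The result is the amplifier with input $\sigma_{j-1}$, translated by $\eta_j$.

Hence $\hat y\le\sigma_j$ on the output block, which continues the induction. Throughout the stage,

$$\hat y\le\sigma_{j-1}^++\eta_j\le2\theta_-^{j-1}(\sigma^++\eta).$$

Stage $j$ has at most $CNM^j$ members. Summing over $j$ and using $M\theta_-\ge2$ gives the bound. ∎

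**Lemma A.5.** *Let $0<\gamma'<\gamma(Y,\tilde Y)$ and $\varepsilon>0$. For every large $R$, some unweighted network with at most $R$ individuals satisfies*

$$\max_i\mathbf 1^\top Y(\mathbf e_i)\ge R^{\gamma'},\qquad\max_i\mathbf 1^\top\tilde Y(\mathbf e_i)\le R^\varepsilon.$$

*Proof.* Take a cascade with $N=D$ and $\alpha=0$, whose stage 0 names a single isolated source. Under $Y$, treating the source yields a total of at least $c(M\theta_+)^k\ge cM^{k\gamma'}$.

Under $\tilde Y$, apply (A.1) and Lemma A.4(i) with $\kappa=1$ and $\sigma=b$. Treating any one individual yields at most $C3^k\le CM^{k\varepsilon}$.

Choose the largest $k$ for which the network has at most $R$ individuals. Starting from a slightly larger $\gamma'$ and a smaller $\varepsilon$ absorbs the constants. ∎

### A.5 Proof of Proposition 3

Let $(p_1,K_1)$ and $(p_2,K_2)$ be the constants of Proposition 1 for $(U,P)$ and $(P,L)$. By (2), (4), Jensen's inequality and the definition of $x^\beta$,

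$$K_2\,v(x^\beta)\ge\overline{Px^\beta}^{\,p_2}\ge\overline{Px^*}^{\,p_2}\ge\big((v^*)^{p_1}/K_1\big)^{p_2}.$$

Since $1/(p_1p_2)=1-\gamma_\beta$ and $v(x^\beta)\ge\delta/(1+b)$, the guarantee follows as in Appendix A.3.

For the converse, fix positive $\gamma_1<\gamma(U,P)$, $\gamma_2<\gamma(P,L)$ and $\varepsilon<\gamma_2/2$. For large $R$, put $Q=\lfloor R^{\gamma_2-2\varepsilon}\rfloor$. The network has two disconnected components.

- The first comes from Lemma A.5 for $(P,L)$, with exponent $\gamma_2$ and size bound $R$.
- The second comes from Lemma A.5 for $(U,P)$, with exponent $\gamma_1$ and size bound $R/(Q+1)$. Each of its individuals then receives $Q$ followers who name only her.

Under $P$, treating any member of the second component yields at most $(Q+1)R^\varepsilon<R^{\gamma_2}$. The symmetric rule therefore selects some $i$ in the first component, and $\mathbf 1^\top L(\mathbf e_i)\le R^\varepsilon$. Yet some $j$ in the second component satisfies

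$$\mathbf 1^\top U(\mathbf e_j)\ge cQ\big(R/(Q+1)\big)^{\gamma_1}\ge cR^{\gamma_1+(1-\gamma_1)(\gamma_2-2\varepsilon)}.$$

Set $\alpha=-\mathbf e_i$ in the aligned case and $\alpha=-\mathbf e_j$ in the opposed case. Either way, $F(\mathbf e_i)=\mathbf 1^\top L(\mathbf e_i)$ and $F(\mathbf e_j)=\mathbf 1^\top U(\mathbf e_j)$. We have $n\le2R$. Taking $\gamma_1$ and $\gamma_2$ close to their bounds, $\varepsilon$ small and $R$ large completes the proof. ∎

### A.6 Proof of Proposition 4

We use the following result (Chlebík and Chlebíková, 2006). There is a rational $\zeta\in(0,1)$ such that, given a 3-regular graph and an integer $\kappa$, it is NP-hard to distinguish between two cases:

- YES: the graph has an independent set of size $\kappa$.
- NO: every independent set has size at most $(1-\zeta)\kappa$.

Let the graph have $m$ vertices and $E=3m/2$ edges. Its independence number lies in $[m/4,m/2]$, so we may assume that $\kappa$ does too. Fix $\gamma''\in(\gamma',\gamma)$ with $\gamma''>0$, and an amplifier for $(U,L)$ that satisfies (A.4) with exponent $\gamma''$.

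**Step 1: Encoding the graph.** Let $N=C_1DE$, where the integer constant $C_1$ is chosen below. Create one isolated individual per vertex. For each edge, create $N/E$ individuals who name its two endpoints. Give all these individuals productivity one.

If a set $S$ of vertices is treated, an edge individual gains $0$, $s_1=b/(2+a+b)$ or $s_2=b/(1+b)$, according to whether zero, one or two of her endpoints are in $S$. Note that $2s_1>s_2$, since $b>a$. The average gain of edge individuals is

$$z(S)=\frac{3s_1|S|-(2s_1-s_2)\,e(S)}{E},$$

where $e(S)$ counts the edges inside $S$.

Put $\varepsilon_0=(2s_1-s_2)\zeta/12$ and $z_0=3s_1\kappa/E-\varepsilon_0$, so that $z_0\in(0,1)$. In the YES case, some set of size $\kappa$ has $z(S)=z_0+\varepsilon_0$.

In the NO case, every set of size $\kappa$ has $e(S)\ge\zeta\kappa$, because deleting one endpoint of each internal edge leaves an independent set. As $\kappa/E\ge1/6$, we get $z(S)\le z_0-\varepsilon_0$. By monotonicity, this holds whenever $|S|\le\kappa$.

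**Step 2: The threshold.** Attach a cascade of depth $k$. Each member of stage 0 names all $N$ edge individuals and has productivity $-b(1+z_0)$. When only the vertex set $S$ is treated, all her friends perform above her, and her outcome is

$$\frac{b}{1+b}\,\big(z(S)-z_0\big).$$

Before treatment, this lies in $[-1,0]$. Pre-treatment outcomes in stage $j\ge1$ therefore lie in $[-\theta_-^{j-1},0]$, and their total over these stages is at least $-CN(M\theta_-)^k$.

**Step 3: The gap.** In the YES case, treating an independent set lifts stage 0 to $b\varepsilon_0/(1+b)>0$. The last output block alone then gives

$$F^\circ\ge cN(M\theta_+)^k.$$

In the NO case, convexity lets us restrict attention to indivisible allocations. Write one as $\mathbf 1_S+x$, where $S$ is a set of vertices and $x$ vanishes on vertices. By (A.1), outcomes are at most $x+\hat y$, with $\hat y=U(\alpha+\mathbf 1_S+bGx)$.

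The vector $Gx$ vanishes on vertex and edge individuals and is at most $\kappa/N$ on stage 0. Hence, on stage 0,

$$\hat y\le-\frac{b\varepsilon_0}{1+b}+\frac{b\kappa}{N}.$$

Choose $C_1$ so that the right side is at most $-\eta$ and $\eta\le1$. This is possible because $\kappa/N\le1/C_1$. Lemma A.4(ii) then bounds the total of $\hat y$ over stages $1,\dots,k$ by $CN(M\theta_-)^k$.

The doses $x$ add at most $\kappa$, and each of the $m+2N$ other individuals gains at most one. Combining these bounds with Step 2 gives

$$F^*\le CN(M\theta_-)^k.$$

Adding isolated individuals whom nobody names raises this bound by at most $\kappa$. By (A.4), the optima in the two cases differ by a factor of at least $cM^{k\gamma''}$.

**Step 4: Choice of depth.** The network has $n\le C_2\kappa M^k$ individuals, for a constant $C_2$.

For (i), take the largest $k$ with $C_2M^k\le1/\delta$, and add isolated individuals until $n=\lceil\kappa/\delta\rceil$. The gap is at least $c\delta^{-\gamma''}$, which exceeds $\delta^{-\gamma'}$ for small $\delta$.

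For (ii), take $k=\lceil J\log_Mm\rceil$ for a constant $J$. The construction has polynomial size, and the gap is at least $cn^{\gamma''J/(J+1)}$. This exceeds $n^{\gamma'}$ for large $J$ and $m$.

The gain of any allocation can be computed exactly in polynomial time, by fixing $x$ in the program of Proposition 5(i) and using $U(\alpha)=-L(-\alpha)$. An algorithm with either guarantee would thus distinguish YES from NO. ∎

### A.7 Proof of Proposition 5

(i) Under $L$, we have $\phi(t)=\max(at,bt)$. A pair $(x,z)$ is therefore feasible for some $t$ exactly when $T(z)\le\alpha+x$. By Lemma A.1(i), whose proof allows $a=0$, the greatest such $z$ is $L(\alpha+x)$. This proves (i).

(ii) We reduce from the NP-complete problem of deciding whether a graph with $m$ vertices has a vertex cover of size at most $\kappa\le m$ (Karp, 1972). All productivities are zero.

**Step 1: A gate.** Put $\lambda=a/(1+a)$ and $\nu=a/(1+2a)$. A gate has two inputs, with outcomes $z_0,z_1\ge0$. Attach to each input a chain of two followers, so that the second follower has outcome $\lambda^2z_\iota$, for $\iota=0,1$. The output node puts weight $\nu/2$ on each input and $(1-\nu)/2$ on each second follower.

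Since $a\nu=\lambda^2(1+a\nu)$, inputs $(1,1)$ give output $\lambda^2$. The output is then tied with both second followers.

Now replace $\phi$ by a linear function with slope $b$ on the link to second follower $\iota$, and slope $a$ on the other three links. This can only raise the output. Because of the tie, it leaves the output at $(1,1)$ unchanged. Hence there is $\rho\in(1/2,1)$ such that

$$\text{output}\le\lambda^2\big[\rho z_\iota+(1-\rho)z_{1-\iota}\big]\qquad\text{for both }\iota=0,1. \tag{A.5}$$

**Step 2: A tree that detects any uncovered edge.** Put $\chi=(4\rho(1-\rho))^{1/16}<1$. Take $r=\lceil C_3\log m\rceil$, with the constant $C_3$ so large that $m^2\le\min(e^{r/8},\chi^{-r})$.

Assign to the edges words in $\{0,1\}^r$ at pairwise Hamming distance at least $r/4$. By Hoeffding's inequality, a ball of radius $r/4$ contains at most $2^re^{-r/8}$ words. The greedy construction of Gilbert (1952) therefore finds enough words in polynomial time.

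Create one isolated individual per vertex, and a complete binary tree of gates of depth $r$. Its leaves are indexed by $\{0,1\}^r$. Each leaf names the two endpoints of an edge whose word is nearest to its index.

If a vertex cover is treated, every leaf has outcome at least $s=a/(2+a+b)$. The root then has outcome at least $s\lambda^{2r}$.

Suppose instead that the treated vertices miss an edge, with word $\omega$. At each level, apply (A.5) with $\iota$ equal to the corresponding bit of $\omega$. The root's outcome is at most $\lambda^{2r}$ times the expected outcome of a random leaf, whose bits agree with $\omega$ independently with probability $\rho$.

Leaves assigned to the missed edge have outcome zero, and all others have outcome at most one. By the Chernoff bound, a given word at distance $d\ge r/4$ from $\omega$ is at least as close to the random leaf as $\omega$ with probability at most $(4\rho(1-\rho))^{d/2}\le\chi^{2r}$. A union bound shows that the root's outcome is at most

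$$\lambda^{2r}m^2\chi^{2r}\le\varepsilon_1,\qquad\text{where }\varepsilon_1=(\lambda^2\chi)^r.$$

**Step 3: Replication.** Replace each non-vertex node by a block of $N$ individuals. Here $N$ is a multiple of the denominators of the weights, with $\kappa/\varepsilon_1\le N\le C\kappa/\varepsilon_1$. Members of leaf blocks name their two vertices. Every other link of weight $g$ is realized by naming $gN$ members of the target block.

Enlarge the root block to $N'$ members, where $\varepsilon_1N'$ is at least the number of all other individuals and at most twice that number. The network is unweighted and acyclic, and $n\le C^r$ is polynomial in $m$.

If a cover exists, then $F^\circ\ge s\lambda^{2r}N'$. Otherwise, write an indivisible allocation as $\mathbf 1_S+x$, with $S$ a set of vertices and $x$ vanishing on vertices. The entries of $Gx$ are at most $\kappa/N\le\varepsilon_1$, so (A.1) gives

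$$L(\mathbf 1_S+x)\le x+L(\mathbf 1_S)+b\varepsilon_1\mathbf 1.$$

The set $S$ misses an edge, so the root block gains at most $\kappa+(1+b)\varepsilon_1N'$. Everyone else gains at most one, and $\kappa\le\varepsilon_1N'$. Thus $F^\circ\le(3+b)\varepsilon_1N'$.

The two cases differ by a factor of at least $c\chi^{-r}$. As $n\le C^r$, this exceeds $n^{\gamma_0}$ for some $\gamma_0>0$ and all large $m$. ∎

## References

Azar, Y., A. Broder, A. Karlin, N. Linial, and S. Phillips (1996): "Biased Random Walks," *Combinatorica*, 16, 1–18.

Ballester, C., A. Calvó-Armengol, and Y. Zenou (2006): "Who's Who in Networks. Wanted: The Key Player," *Econometrica*, 74, 1403–1417.

Bonami, A. (1970): "Étude des coefficients de Fourier des fonctions de $L^p(G)$," *Annales de l'Institut Fourier*, 20, 335–402.

Chadha, S. (2026): "When the Norm is Wrong: Social Norm Misspecification and Targeting with an Application to Microfinance Adoption," arXiv:2611.12255.

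Chlebík, M. and J. Chlebíková (2006): "Complexity of Approximating Bounded Variants of Optimization Problems," *Theoretical Computer Science*, 354, 320–338.

Demange, G. (2017): "Optimal Targeting Strategies in a Network under Complementarities," *Games and Economic Behavior*, 105, 84–103.

d'Epenoux, F. (1963): "A Probabilistic Production and Inventory Problem," *Management Science*, 10, 98–108.

Galeotti, A., B. Golub, and S. Goyal (2020): "Targeting Interventions in Networks," *Econometrica*, 88, 2445–2471.

Georgakopoulos, A., J. Haslegrave, T. Sauerwald, and J. Sylvester (2022): "The Power of Two Choices for Random Walks," *Combinatorics, Probability and Computing*, 31, 73–100.

Gilbert, E. (1952): "A Comparison of Signalling Alphabets," *Bell System Technical Journal*, 31, 504–522.

Gionis, A., E. Terzi, and P. Tsaparas (2013): "Opinion Maximization in Social Networks," arXiv:1301.7455.

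Houndetoungan, A. and M. Lambotte (2026): "Asymmetries in Peer Effects," arXiv:2608.09219.

Karp, R. (1972): "Reducibility among Combinatorial Problems," in *Complexity of Computer Computations*, Plenum, 85–103.

Kempe, D., J. Kleinberg, and É. Tardos (2003): "Maximizing the Spread of Influence through a Social Network," *Proceedings of KDD*, 137–146.

Kitagawa, T. and G. Wang (2026): "Individualized Treatment Allocation in Sequential Network Games," arXiv:2302.05747, version of May 2026.

Li, Q., W. Chen, X. Sun, and J. Zhang (2017): "Influence Maximization with ε-Almost Submodular Threshold Functions," *Advances in Neural Information Processing Systems*, 30.

Schoenebeck, G. and B. Tao (2017): "Beyond Worst-Case (In)approximability of Nonsubmodular Influence Maximization," arXiv:1710.02827.
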